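# Generic Identification and Minimax Rates for Random Coefficients of Any Dimension in Analytic Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $C=\varphi(Z,\theta)+\varepsilon$, where $\varphi$ is known and analytic, the $d$ random parameters $\theta$ lie in a known box, and the $l\ge1$ continuous instruments $Z$ are independent of $(\theta,\varepsilon)$. All results hold for almost every $\varphi$, in the sense of prevalence. The joint distribution of $(\theta,\varepsilon)$ is identified for every $d$, with no restriction on the distribution of $\varepsilon$ or on its dependence on $\theta$. The minimax mean integrated squared error for the joint density, over a Sobolev ball of order $s$, is of exact order $(\log n)^{-2s\min\{1,l/d\}}$. If $d\ge2$ and $\varepsilon$ is an independent Gaussian error with known variance, the minimax risk for the density of $\theta$ is $(\log n)^{-2s\min\{1,l/(d-1)\}}$ up to powers of $\log\log n$.

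**Keywords:** Structural Models, Random Coefficients, Completeness, Prevalence, Minimax Rates.

## 1 Introduction

**Motivation.** Structural models often contain more heterogeneous parameters than observed sources of variation. Hoderlein, Nesheim and Simoni (2012, 2017), henceforth HNS, study how to recover the distribution of these parameters. We use the numbering of their 2012 version. Their main result, Theorem 1, shows that the density of the parameters solves an integral equation

$$f_{C|WZ}=Tf_{\theta|W},\tag{1.1}$$

provided that the distribution of the nuisance variable is known up to finitely many parameters.

That theorem does not say that the solution is unique. HNS show that uniqueness is equivalent to a completeness condition, which they verify for exponential families and some one-parameter families. Their rates of convergence assume source and link conditions on $T$. In their Remark 5 they conjecture that identification in general requires the dimension of $(C,Z)$ to be large relative to that of $\theta$.

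This paper derives uniqueness and rates from the structural function itself. We take the parameters to be bounded, the instruments to be continuous and independent of the unobservables, and the error to be additive. For almost every analytic structural function we prove three results.

1. One instrument identifies the joint distribution of the error and any number $d$ of parameters. The error distribution need not be known (Theorem 1).
2. With $l$ instruments, the minimax squared risk for the joint density over a Sobolev ball of order $s$ is of order $(\log n)^{-2s\min\{1,l/d\}}$. An estimator that does not use $s$ attains it (Theorem 2).
3. If $d\ge2$ and the error is independent of $\theta$ with a known distribution, the density of $\theta$ can be estimated with $l/(d-1)$ in place of $l/d$, up to a power of $\log\log n$. For Gaussian errors this exponent is optimal (Theorem 3).

The dimension condition conjectured by HNS is therefore generically unnecessary for identification. It determines the exponent of the rate instead.

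**Contributions relative to the Literature.** Rates for random coefficient densities are best understood in linear models; see Beran et al. (1996) and Hoderlein et al. (2010). With regressors of limited variation, Gaillac and Gautier (2022) obtain logarithmic rates when there is one regressor for each random slope. Cholaquidis (2026) obtains sharp logarithmic rates in Wasserstein distance when the projection directions satisfy a Remez inequality. Lewbel and Pendakur (2017) identify nonlinear models in which each coefficient multiplies its own regressor.

The closest results with fewer instruments than parameters are qualitative. In the linear model, Gaillac and Gautier (2021) show that algebraically independent transformations of one regressor identify moment-determinate distributions; see also Cuesta-Albertos et al. (2007). In the opposite direction, Le et al. (2026) show that identification fails when the score of the mixing kernel is polynomial in fewer statistics than there are parameters. We know of no earlier minimax rate for nonlinear models in this regime.

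Andrews (2017) and Chen et al. (2014) establish generic completeness by perturbing a joint distribution or an operator. We perturb only the structural function, which enters the operator nonlinearly, and we bound the inverse. Alberti et al. (2026) obtain almost sure identification for finite-dimensional analytic model classes.

Several of our tools are borrowed. Combining nets with small-ball probabilities, and sorting vectors by their structure, are standard in random matrix theory (Rudelson and Vershynin, 2008). Dimension counts for logarithmic instability go back to Mandache (2001); see Koch et al. (2021). The exponent $1/(d-1)$ appears in approximation by ridge functions (Maiorov, 1999). Our first-step estimator is in the tradition of Beran and Millar (1994). The new ingredients are Propositions 1–3.

**Structure of the Paper.** Section 2 sets out the model. Section 3 treats identification and Section 4 treats estimation. Section 5 concludes. All proofs are in the Appendix.

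## 2 The structural model

### 2.1 Basic definitions and assumptions

Fix $l,d\ge1$ and $0<r<1$, and put $\mathcal Z=[-r,r]^l$ and $\Theta=[-r,r]^d$. For a multi-index $m$, let $|m|=\max_i m_i$ and $|m|_1=\sum_i m_i$. Let $I_L=\{m:|m|\le L\}$, in the dimension given by the context.

For a power series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We write $[z^m]F$ for the coefficient of $z^m$, and $\langle F,u\rangle=\sum_\alpha F_\alpha u_\alpha$ for a bounded sequence $u$. Finite arrays are extended by zero.

Let $\mathcal A$ be the Banach space of real series

$$\varphi(z,\theta)=\sum_{m,\alpha}a_{m,\alpha}z^m\theta^\alpha,\qquad \sum_{m,\alpha}(1+|m|)\,|a_{m,\alpha}|<\infty .$$

It contains every real function that is holomorphic near the closed unit polydisc.

**Assumption 1.** *$C=\varphi(Z,\theta)+\varepsilon$, where $\varphi\in\mathcal A$ is known, $\theta\in\Theta$ and $\varepsilon\in\mathbb R$.*

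**Assumption 2.** *$Z$ is independent of $(\theta,\varepsilon)$, takes values in $\mathcal Z$, and has a density bounded away from zero on $\mathcal Z$.*

The next assumption is used only in Section 4.3.

**Assumption 3.** *$\varepsilon$ is independent of $\theta$ and has a known distribution, possibly the point mass at zero.*

### 2.2 Almost every structural function

Let $U_{m,\alpha}$ be independent and uniform on $[-1,1]$, and define the random element of $\mathcal A$

$$G(z,\theta)=\sum_{m,\alpha}(1+|m|+|\alpha|)^{-l-d-2}\,U_{m,\alpha}\,z^m\theta^\alpha .$$

**Definition 1.** *A property holds for almost every $\varphi$ if, for every $\varphi^0\in\mathcal A$ and every $\kappa>0$, it holds with probability one for $\varphi=\varphi^0+\kappa G$.*

This follows the notion of prevalence of Hunt et al. (1992). The draw of $G$ only serves to measure sets of models. In every statistical statement, $\varphi$ is fixed and known.

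From now on we measure $C$ in units such that $\|\varphi\|\le1$ for all values of the $U_{m,\alpha}$. The change of units affects only constants in the theorems.

### 2.3 Examples

**Example 1** (Unknown error distribution). Assumptions 1–2 allow $\varepsilon$ to be a measurement error or a random intercept. It may be discrete, heavy tailed, or arbitrarily dependent on $\theta$.

**Example 2** (Nonseparable nuisance variables). A bounded nuisance variable that enters $\varphi$ nonseparably can be included in $\theta$, provided that the enlarged vector is independent of $Z$. Its distribution is then identified together with that of the parameters.

**Example 3** (Exceptional models). The qualification "almost every" cannot be dropped. In Example 2 of HNS, two parameters enter through one index. By Theorem 1 and Proposition 2 of Le et al. (2026), polynomial $\varphi$ with Gaussian error also fails to identify when $d>l+1$.

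## 3 Identification of the distribution of parameters

If $(\theta,\varepsilon)$ has distribution $P$, the conditional characteristic function of $C$ given $Z=z$ is

$$\Phi_P(\lambda,z)=\int e^{\mathrm i\lambda(\varphi(z,\theta)+\varepsilon)}\,dP .$$

Its Taylor coefficients in $z$ are linear in the moments of $\theta$ weighted by $e^{\mathrm i\lambda\varepsilon}$. The following proposition inverts a finite section of this linear system.

**Proposition 1.** *For almost every $\varphi$ there is $A<\infty$ such that the following holds for all large $N$. Let $L$ be the least integer with $(L+1)^l\ge16(N+1)^d$. For all integers $K\in[\log N,N]$, all real $|\lambda|\le K$ and all $u\in\mathbb C^{I_N}$,*

$$\max_{m\in I_L}\big|\langle[z^m]e^{\mathrm i\lambda\varphi},u\rangle\big|\ge|\lambda|\,e^{-AK}\|u\|_\infty .$$

*The same holds with the roles of $(z,l)$ and $(\theta,d)$ interchanged.*

The moments beyond $I_N$ are of order $r^N$. When $K$ is small relative to $N$, this outweighs the loss $e^{AK}$, which gives identification.

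**Theorem 1.** *Let $l,d\ge1$. For almost every $\varphi$, under Assumptions 1–2, the distribution of $(C,Z)$ determines the distribution of $(\theta,\varepsilon)$ among all probability distributions on $\Theta\times\mathbb R$.*

In particular, when the error distribution is known, (1.1) has only one solution that is a density.

**Remark 1** (Endogenous variables). HNS allow observed variables $W$ to be correlated with $\theta$. If Assumptions 1–2 hold given $W=w$, Theorem 1 applies to $\varphi(w,\cdot,\cdot)$ and identifies the distribution of $(\theta,\varepsilon)$ given $W=w$. We suppress $W$ below.

## 4 Estimation

We observe $n$ independent copies $(C_i,Z_i)$ of $(C,Z)$. The Sobolev norm $H^s$ on a domain is the restriction norm, and $\|\cdot\|_2$ denotes the $L^2$ norm.

### 4.1 A minimum distance first step

Let $\hat P$ minimize, to within $n^{-1/2}$,

$$\Lambda_n(P)=\frac1n\sum_{i=1}^n\int_{\mathbb R}\big|e^{\mathrm i\lambda C_i}-\Phi_P(\lambda,Z_i)\big|^2e^{-3|\lambda|}\,d\lambda$$

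over all distributions on $\Theta\times\mathbb R$. Under Assumption 3, minimize only over product distributions with the known second factor. A measurable choice exists, because the search can be restricted to a countable weakly dense family.

**Lemma 1.** *Let Assumptions 1–2 hold with true distribution $P_0$, and let Assumption 3 hold if the restricted minimization is used. Uniformly in $P_0$,*

$$\mathbb E\Delta^2\lesssim n^{-1/2},\qquad \Delta^2:=\int_{\mathbb R}\int_{\mathcal Z}|\Phi_{\hat P}-\Phi_{P_0}|^2e^{-3|\lambda|}\,dz\,d\lambda .$$

### 4.2 Unknown error distribution

Let $\Pi_K$ be the orthogonal projection of $L^2(\Theta)$ onto polynomials of degree at most $K$ in each variable. It extends to finite measures through their Legendre coefficients. With $\hat P_\lambda(d\theta)=\int e^{\mathrm i\lambda\varepsilon}\hat P(d\theta,d\varepsilon)$, define

$$\hat f(\theta,\varepsilon)=\frac1{2\pi}\int_{-K}^{K}e^{-\mathrm i\lambda\varepsilon}\,(\Pi_K\hat P_\lambda)(\theta)\,d\lambda.\tag{4.1}$$

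Let $\mathcal F(s,R)$ be the set of densities on $\Theta\times\mathbb R$ with $H^s$ norm at most $R$.

**Theorem 2.** *Let $\beta=\min\{1,l/d\}$. For almost every $\varphi$, under Assumptions 1–2, and for all $s,R>0$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal F(s,R)}\mathbb E\|\tilde f-f\|_2^2\asymp(\log n)^{-2s\beta}\qquad(n\to\infty).$$

*The estimator (4.1) attains this rate with a choice $K\asymp(\log n)^\beta$ that does not depend on $s$ or $R$.*

The estimator is thus adaptive. It also has no saturation level, whereas the Tikhonov rate in Theorem 2 of HNS stops improving at source exponent two.

### 4.3 Known error distribution

Under Assumption 3, all conditional moments of $\varphi(Z,\theta)$ can be recovered from the data. Using them jointly saves one dimension.

**Proposition 2.** *Let $d\ge2$. For almost every $\varphi$ there is $B_*<\infty$ such that the following holds for all large $N$. Let $L$ be the least integer with $(L+1)^l\ge B_*N^{d-1}\log N$. For all $u\in\mathbb R^{I_N}$,*

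$$\max_{1\le k\le dN+1}\ \max_{m\in I_L}\big|\langle[z^m]\varphi^k,u\rangle\big|\ge r^{N/2}\|u\|_\infty .$$

The next proposition shows that no further dimension can be saved. Let $\varphi^{(L)}$ be the part of $\varphi$ with $|\alpha|\le L$.

**Proposition 3.** *Let $l<d-1$. For almost every $\varphi$ and all large $L$ there are $\nu\asymp L^{l/(d-1)}\log L$ and a smooth real function $h$ on $\Theta$ such that $\|h\|_2\asymp1$, $\|h\|_{C^j}\lesssim\nu^j$ for each fixed $j\ge0$, and*

$$\int_\Theta h\cdot[z^m]\big(\varphi^{(L)}\big)^k\,d\theta=0\qquad\text{for all }m\in I_L,\ 0\le k\le L .$$

Let $\mathcal F_\theta(s,R)$ be the set of densities on $\Theta$ with $H^s$ norm at most $R$. Let $\mathcal R_n$ be the minimax mean integrated squared error for the density of $\theta$ over this set.

**Theorem 3.** *Let $d\ge2$ and $\gamma=\min\{1,l/(d-1)\}$. For almost every $\varphi$, under Assumptions 1–3, the following hold as $n\to\infty$, for every $s>0$ and every $R$ larger than the $H^s$ norm of the uniform density.*

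*(i) For every error distribution,*
$$\mathcal R_n\lesssim(\log n)^{-2s\gamma}(\log\log n)^{2s}.$$
*The bound is attained by applying $\Pi_K$ to the $\theta$-marginal of $\hat P$, with $K$ not depending on $s$ or $R$.*

*(ii) If $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, then*
$$\mathcal R_n\gtrsim(\log n)^{-2s\gamma}(\log\log n)^{-2s}.$$

**Remark 2.** Let $D$ be the dimension of the unknown density, so that $D=d+1$ in Theorem 2 and $D=d$ in Theorem 3. Both exponents equal $\min\{1,l/(D-1)\}$. This is one exactly when $D\le\dim(C,Z)$. Below that threshold, each additional instrument strictly improves the rate.

## 5 Conclusion

For almost every analytic structural function with bounded parameters, one continuous independent instrument identifies heterogeneity of any finite dimension. The number of instruments determines how fast its density can be estimated.

The results do not decide identification for a specified structural function. Theorem 3 also leaves a gap of a power of $\log\log n$, and its lower bound is proved only for Gaussian errors.

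## A Appendix: Proofs

Throughout, $B\ge1$ is a constant that may change from line to line. Neither $B$ nor the constants in $\lesssim$ depend on $n$, $\lambda$ or the truncation levels. In probability estimates, constants do not depend on the $U_{m,\alpha}$ unless we say so.

We write $\varphi_m=[z^m]\varphi$. We write $w_*$ for the least of the weights $\kappa(1+|m|+|\alpha|)^{-l-d-2}$ over the indices in use. It is always bounded below by a fixed negative power of the truncation levels.

### A.1 Preliminaries

For a finite complex measure $H$ on $\Theta$ and $K\ge1$,

$$\|\Pi_KH\|_2\le B^{K}\max_{|\alpha|\le K}\Big|\int\theta^\alpha dH\Big|,\qquad \|\Pi_KH\|_2\lesssim K^d|H|(\Theta).\tag{A.1}$$

These follow from the bounds on the coefficients and on the values of Legendre polynomials. We also use the approximation bound $\|f-\Pi_Kf\|_2\lesssim K^{-s}\|f\|_{H^s(\Theta)}$ (Canuto and Quarteroni, 1982).

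The lower bounds use the two-point method (Tsybakov, 2009, Chapter 2). Suppose that $f_+$ and $f_-$ belong to the class, and that the implied conditional densities of $C$ are within $o(1/n)$ in $L^1$, uniformly in $z$. Then the minimax risk is $\gtrsim\|f_+-f_-\|_2^2$.

**Lemma A.1.** *Let $F$ be a power series in $p$ variables and let $0<t<1$. Then*
$$|F_\alpha|\le B^{|\alpha|+1}\|F\|^{1/2}\|F\|_{L^2([-t,t]^p)}^{1/2},$$
*where $B$ depends only on $p$ and $t$.*

*Proof.* Normalize $\|F\|=1$ and let $\delta$ be the $L^2$ norm. We may assume $0<\delta<1$. Choose $k$ with $t^k\le\delta<t^{k-1}$, and let $F^{(k)}$ be the part of $F$ with $|\alpha|\le k$. Then $|F-F^{(k)}|\le\delta$ on the polydisc of radius $t$, so $F^{(k)}$ has $L^2$ norm $\lesssim\delta$.

The classical Legendre polynomial of degree $j$ is bounded by $(1+2|x|)^j$ at $x\in\mathbb C$. Hence, on the polydisc of radius $\rho\le t$,
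$$|F^{(k)}|\lesssim(k+1)^p(1+2\rho/t)^{pk}\delta .$$
For a small fixed $\rho$, this is $\lesssim t^{-k/2}\delta\lesssim\delta^{1/2}$. Cauchy's inequalities finish the proof. ∎

**Lemma A.2.** *For each integer $\nu\ge1$ there is a smooth real function $g_\nu$ on $\Theta$ with $\int g_\nu=0$, $\|g_\nu\|_2\asymp1$, $\|g_\nu\|_{C^j}\lesssim\nu^j$ for each fixed $j$, and $\sup_\alpha|\int\theta^\alpha g_\nu|\lesssim r^\nu$.*

*Proof.* Split the range of $\theta_1$ into $2(\nu+1)$ equal intervals and place a rescaled copy of one fixed bump function in each. Consider the combinations with coefficients in $[-1,1]$ whose moments of order at most $\nu$ in $\theta_1$ vanish. They form a nonempty polytope, and at a vertex at least $\nu+1$ coefficients equal $\pm1$. Take a vertex. The remaining moments are $\lesssim r^\nu$ because $|\theta_1|\le r$. ∎

### A.2 Proof of Proposition 1

Put $J=(N+1)^d$ and $\eta=e^{-AK}$. For $m\ne0$ define
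$$\psi_m(\lambda)=\sum_{k\ge1}\frac{(\mathrm i\lambda)^{k-1}}{k!}[z^m]\varphi^k ,$$
so that $[z^m]e^{\mathrm i\lambda\varphi}=\mathrm i\lambda\psi_m(\lambda)$. For $|\lambda|\le K$, both $\|\psi_m\|$ and $\|\partial_\lambda\psi_m\|$ are at most $e^K$. Moreover,
$$\psi_m=e^{\mathrm i\lambda\varphi_0}\varphi_m+\text{a function of the }\varphi_{m'}\text{ with }|m'|_1<|m|_1 .\tag{A.2}$$

Fix $\lambda$, and fix $u$ with $\|u\|_\infty=1$. Since $\|e^{-\mathrm i\lambda\varphi_0}\|\le e^K$,
$$1\le e^K\max_\alpha|\langle\theta^\alpha e^{\mathrm i\lambda\varphi_0},u\rangle| .$$
The terms with $\alpha\notin I_N$ vanish. Choose a maximizing $\alpha\in I_N$, which depends only on $\varphi_0$.

Reveal the $\varphi_m$ in order of total degree. By (A.2), given the earlier ones and all coefficients of $\varphi_m$ but one, $\langle\psi_m,u\rangle$ is affine in $U_{m,\alpha}$ with slope of modulus at least $w_*e^{-K}$. The conditional probability that $|\langle\psi_m,u\rangle|\le3\eta$ is therefore at most $3\eta e^K/w_*$. Since $K\ge\log N$, this is at most $\eta^{1/2}$ when $A$ is large.

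There are at least $15J$ nonzero indices in $I_L$. All these inequalities therefore hold together with probability at most $\eta^{15J/2}$.

Now take nets of mesh $\eta e^{-K}$ in $[-K,K]$ and in the unit sphere of $(\mathbb C^{I_N},\|\cdot\|_\infty)$. For large $A$, their product has at most $(3Ke^K/\eta)^{2J+1}\le\eta^{-6J}$ points. If the claimed inequality fails at some $(\lambda,u)$, then $\max_{m\ne0}|\langle\psi_m,u\rangle|\le3\eta$ at a net point. This has probability at most $\eta^{J}\le e^{-J}$.

Sum over $K\le N$ and apply the Borel–Cantelli lemma. The argument is symmetric in $z$ and $\theta$. ∎

### A.3 Proof of Theorem 1

For distributions $P,P'$ on $\Theta\times\mathbb R$, put
$$H_\lambda(d\theta)=\int e^{\mathrm i\lambda\varepsilon}(P-P')(d\theta,d\varepsilon),\qquad\mu_\alpha(\lambda)=\int\theta^\alpha dH_\lambda .$$
Then $|\mu_\alpha|\le2r^{|\alpha|}$, and
$$\Phi_P-\Phi_{P'}=\sum_mD_m(\lambda)z^m,\qquad D_m(\lambda)=\langle[z^m]e^{\mathrm i\lambda\varphi},\mu(\lambda)\rangle .$$

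Apply Proposition 1 to the restriction of $\mu(\lambda)$ to $I_N$. The other coordinates contribute at most $2e^Kr^N$ to $D_m$. Hence, for $0<|\lambda|\le K$,

$$\max_{|\alpha|\le N}|\mu_\alpha(\lambda)|\le\frac{e^{AK}}{|\lambda|}\Big(\max_{|m|\le L}|D_m(\lambda)|+2e^Kr^N\Big).\tag{A.3}$$

Suppose that $P$ and $P'$ generate the same distribution of $(C,Z)$. By Assumption 2 and continuity, $\Phi_P=\Phi_{P'}$ on $\mathbb R\times\mathcal Z$, so every $D_m$ vanishes.

Fix $\lambda\ne0$, take $K=\lceil\log N\rceil$ and let $N\to\infty$ in (A.3). All moments of $H_\lambda$ vanish, so $H_\lambda=0$ because $\Theta$ is compact. By continuity in $\lambda$, the characteristic functions of $P$ and $P'$ agree everywhere. ∎

### A.4 Proof of Lemma 1

Let $\Lambda=\mathbb E\Lambda_n$. Then
$$\Lambda(P)-\Lambda(P_0)=\int\mathbb E|\Phi_P-\Phi_{P_0}|^2(\lambda,Z)\,e^{-3|\lambda|}\,d\lambda .$$

The Taylor coefficients in $z$ of every $\Phi_P$ are bounded by $e^{|\lambda|}$. Expanding the square in $\Lambda_n$, and writing $\mathbb E_n$ for the sample mean, gives
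$$\sup_P|\Lambda_n-\Lambda|\le\int e^{-|\lambda|}\Big(2\sum_m|(\mathbb E_n-\mathbb E)e^{\mathrm i\lambda C}Z^m|+\sum_{m,m'}|(\mathbb E_n-\mathbb E)Z^{m+m'}|\Big)d\lambda .$$

Since $|Z^m|\le r^{|m|_1}$, the right side has expectation $\lesssim n^{-1/2}$. Near-minimality of $\hat P$ and the lower bound on the density of $Z$ give the claim. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Take $N=\lfloor\delta(\log n)^\beta\rfloor$ and $K=\lfloor\delta N\rfloor$, with $\delta>0$ small. The $L$ of Proposition 1 satisfies $L\lesssim\delta^{d/l}\log n$.

Use the notation of A.3 with $(P,P')=(\hat P,P_0)$, and put $f_\lambda=\int e^{\mathrm i\lambda\varepsilon}f\,d\varepsilon$. By Plancherel's theorem,
$$2\pi\|\hat f-f\|_2^2=\int_{|\lambda|\le K}\|\Pi_KH_\lambda\|_2^2\,d\lambda+\int_{|\lambda|\le K}\|f_\lambda-\Pi_Kf_\lambda\|_2^2\,d\lambda+\int_{|\lambda|>K}\|f_\lambda\|_2^2\,d\lambda .$$
The last two terms are $\lesssim R^2K^{-2s}$. By (A.1), the range $|\lambda|<e^{-K}$ contributes $\lesssim K^{2d}e^{-K}$ to the first term.

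For $|\lambda|\le K$, the series $\sum_mD_m(\lambda)z^m$ has norm at most $2e^K$. Lemma A.1, the Cauchy–Schwarz inequality and Lemma 1 give
$$\mathbb E\int_{-K}^K\max_{|m|\le L}|D_m(\lambda)|^2d\lambda\le B^{K+L}\,\mathbb E\Delta\lesssim B^{K+L}n^{-1/4}.$$

By (A.1) and (A.3), the rest of the first term has expectation $\lesssim B^K(B^Ln^{-1/4}+r^{2N})$, where $B$ does not involve $s$ or $R$. For small $\delta$, this is at most $n^{-1/8}+r^N$. The risk is therefore $\lesssim K^{-2s}$.

**Lower bound.** Choose $L\asymp\log n$ with $nr^L\to0$. For $\lambda\in[1,2]$ and $m\in I_L$, put $\Psi_m=[z^m]e^{\mathrm i\lambda\varphi}$. We first construct an integer $\nu\asymp L^\beta$ and functions $k_\lambda(\theta)$ with two properties:

- $k_\lambda$ and its derivatives of any fixed order in $(\lambda,\theta)$ tend to zero uniformly.
- The function $E(\lambda,z)=\int e^{\mathrm i\lambda\varphi}(g_\nu+k_\lambda)\,d\theta$ satisfies
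$$|E|+|\partial_\lambda E|\lesssim r^L\quad\text{on }[1,2]\times\mathcal Z.\tag{A.4}$$

If $l\ge d$, take $\nu=L$ and $k_\lambda=0$, and use Lemma A.2.

If $l<d$, let $N$ be the least integer with $(N+1)^d\ge16(L+1)^l$. For $v=\sum_my_m\Psi_m$ we have $\|v\|\le e^2\|y\|_\infty$. The interchanged form of Proposition 1, with $K=\lceil\log L\rceil$, gives
$$\max_{|\alpha|\le N}|v_\alpha|\ge e^{-AK}\|y\|_\infty .$$
Lemma A.1 then gives $\|v\|_2\ge B^{-N}\|y\|_\infty$.

So the Gram matrix $\Gamma_{mm'}=\int\Psi_m\overline{\Psi_{m'}}$ has an inverse of norm at most $B^N$. Put
$$b_m=\int\Psi_mg_\nu,\qquad k_\lambda=-\sum_m(\Gamma^{-1}b)_m\overline{\Psi_m}.$$

The $\Psi_m$ have uniformly bounded derivatives of each fixed order on $[1,2]\times\Theta$. By Lemma A.2, $b_m$ and its $\lambda$-derivatives are $\lesssim r^\nu$. Hence each derivative of $k_\lambda$ is at most $B^Nr^\nu$, where $B$ depends on the order. Only finitely many orders, determined by $s$, are needed below, and we impose the first property only for those. They tend to zero when $\nu$ is a large multiple of $N$.

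By construction, the Taylor coefficients of $E$ in $z$ vanish on $I_L$ for every $\lambda$, and so do those of $\partial_\lambda E$. Both series have bounded norm, which proves (A.4).

Now fix a nonzero real $\chi\in C_c^\infty(1,2)$ and set
$$h(\theta,\varepsilon)=\operatorname{Re}\int e^{-\mathrm i\lambda\varepsilon}\chi(\lambda)\big(g_\nu(\theta)+k_\lambda(\theta)\big)\,d\lambda .$$
Then $\int h=0$ and $\|h\|_2\asymp1$. Interpolation between integer orders gives $\|h\|_{H^s}\lesssim\nu^s$. Two integrations by parts give $|h|\lesssim(1+\varepsilon^2)^{-1}$.

Let $f_0$ be the product of the uniform density on $\Theta$ and a Cauchy density whose scale is so large that $\|f_0\|_{H^s}<R$. For a small constant $\delta>0$, both $f_\pm=f_0\pm\delta\nu^{-s}h$ belong to $\mathcal F(s,R)$.

The difference of the two conditional densities of $C$ is real. Its Fourier transform at $\lambda>0$ is $2\pi\delta\nu^{-s}\chi(\lambda)E(\lambda,z)$. By (A.4), Plancherel's theorem and the Cauchy–Schwarz inequality with weight $1+c^2$, its $L^1$ norm is $\lesssim r^L$. The two-point method gives a risk $\gtrsim\nu^{-2s}$. ∎

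### A.6 Proof of Proposition 2

Condition on $\varphi_0$. Its coefficient $a$ of $\theta_1$ is almost surely nonzero, and constants in this proof may depend on $a$. Put $J=(N+1)^d$ and $J'=(N+1)^{d-1}$.

Define $M$ on $\mathbb R^{I_N}$ by $(Mu)_\alpha=\langle\theta^\alpha\varphi_0,u\rangle$, so that $\langle F\varphi_0,u\rangle=\langle F,Mu\rangle$. The operator $M$ has norm at most one on both $\ell^2$ and $\ell^\infty$, and $(M-\varphi_0(0))^{dN+1}=0$.

**Step 1: a volume bound.** Let $q$ be a real monic polynomial of degree $j\ge1$ with $\|q\|\le2^j$, and let $0<\eta\le1$. We claim that

$$\operatorname{vol}\{u:\|u\|_\infty\le2,\ \|q(M)u\|_\infty\le4^j\eta\}\le B^{jJ}\eta^{J-jJ'}.\tag{A.5}$$

Put $x(t)=\varphi_0(t,0,\dots,0)$, and let $\xi$ be a root of $q$ with $|\xi-x(0)|<a^2/16$. By Rouché's theorem, $x-\xi$ has exactly one zero $\zeta$ in $|t|<|a|/4$. The quotient $(x(t)-\xi)/(t-\zeta)$ has modulus at least $3|a|/4$ at $t=0$.

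Dividing by $t-\zeta$ a series that vanishes at $\zeta$ at most doubles its norm. Removing these zeros therefore gives $q\circ x=q_0F$, where $q_0$ is real and monic of degree $j_0\le j$, and
$$\|F\|\le4^j,\qquad|F(0)|\ge(a^2/16)^j .$$

Split $u$ into $J'$ blocks $y\in\mathbb R^{N+1}$, indexed by $(\alpha_2,\dots,\alpha_d)$. Given the blocks of larger total degree, the constraint on a block has the form
$$\|q_0(S)F(S)y-y^0\|_\infty\le4^j\eta ,$$
where $(Sy)_k=y_{k+1}$ is the truncated shift and $y^0$ is fixed.

The substitution $y'=F(S)y$ has determinant $F(0)^{N+1}$, and $\|y'\|_\infty\le2\cdot4^j$. Since $q_0$ is monic, each $y'_k$ with $k\ge j_0$ lies in an interval of length $2\cdot4^j\eta$ once the earlier coordinates are given. So the admissible blocks have volume at most $B^{j(N+1)}\eta^{N+1-j}$. Fubini's theorem gives (A.5).

**Step 2: sorting the unit sphere.** For $\|u\|_2=1$, let $e_j(u)$ be the minimum of $\|q(M)u\|_2$ over real monic $q$ of degree $j$. This is the distance from $M^ju$ to the span of $u,\dots,M^{j-1}u$. The sequence is nonincreasing, with $e_0=1$ and $e_j=0$ for $j>dN$.

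A minimizer can be chosen with all roots in the closed unit disc, so that $\|q\|\le2^j$. Indeed, if $u,\dots,M^{j-1}u$ are independent, the minimizer is the characteristic polynomial of the compression of $M$ to their span (Trefethen and Bau, 1997, Theorem 34.1). Otherwise, multiply the minimal polynomial of $u$ by a power of the variable.

Put
$$p_*=\lceil\log_2(dN+1)\rceil,\qquad\tau=\frac{N\log(1/r)}{2(p_*+1)},\qquad\eta_p=e^{-(p+1)\tau}.$$
Then $\tau\asymp N/\log N$, and $\eta_p\ge r^{N/2}$ for $0\le p\le p_*$. Let $\mathcal U_p$ be the set of unit vectors for which $p$ is the least index with $e_{2^p}(u)\le\eta_p$. The sets $\mathcal U_0,\dots,\mathcal U_{p_*}$ cover the sphere.

Fix $p$ and write $j=2^p$, $\eta=\eta_p$ and $j'=\lfloor j/2\rfloor+1\le dN+1$. On $\mathcal U_p$,
$$e_k(u)\ge\eta e^\tau\quad\text{for }0\le k<j'.\tag{A.6}$$

Take a maximal $\eta$-separated subset $\mathcal N_p$ of $\mathcal U_p$ in $\ell^\infty$. Take also an $\eta$-net, with at most $(3\cdot2^j/\eta)^j$ elements, of the real monic polynomials of degree $j$ and norm at most $2^j$.

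The cubes of side $\eta$ centred at the points of $\mathcal N_p$ have disjoint interiors. Each lies in the set (A.5) for some $q$ in the net, because $2\eta+2^j\eta/2\le4^j\eta$. Since $j$ and $\log(1/\eta)$ are $O(N)$,
$$|\mathcal N_p|\le(3\cdot2^j/\eta)^jB^{jJ}\eta^{-jJ'}\le e^{BjJ}.$$

**Step 3: small-ball probabilities.** Fix $u\in\mathcal N_p$ and $m\ne0$. For $1\le k\le j'$,
$$k^{-1}\langle[z^m]\varphi^k,u\rangle=\langle\varphi_m,M^{k-1}u\rangle+\text{a function of the }\varphi_{m'}\text{ with }|m'|_1<|m|_1 .$$

By (A.6), the vectors $u,\dots,M^{j'-1}u$ have Gram determinant at least $(\eta e^\tau)^{2j'}$. By the Cauchy–Binet formula, some $j'\times j'$ minor of their matrix has modulus at least $(\eta e^\tau/\sqrt J)^{j'}$.

Condition on the earlier $\varphi_{m'}$ and on all coefficients of $\varphi_m$ except the $j'$ that correspond to this minor. For large $N$, the probability that $|\langle[z^m]\varphi^k,u\rangle|\le2\eta$ for all $k\le j'$ is at most
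$$\Big(\frac{2\sqrt J}{w_*e^\tau}\Big)^{j'}\le e^{-\tau j/4}.$$

If the proposition fails at a vector of $\mathcal U_p$, these inequalities hold for all $m\in I_L\setminus\{0\}$ at a point of $\mathcal N_p$, because $\|\varphi^k\|\le1$. This has probability at most
$$\exp\big\{BjJ-\tau j\big((L+1)^l-1\big)/4\big\}.$$
For large $B_*$ this is at most $e^{-J}$. Sum over $p$ and apply the Borel–Cantelli lemma. ∎

### A.7 Proof of Proposition 3

Let $\mathcal A_L=\mathbb R[z]/(z_1^{L+1},\dots,z_l^{L+1})$, with the norm $\|\cdot\|$. It is a commutative normed algebra, and its dual $\mathcal A_L^*$ carries the maximum norm.

Let $\bar\varphi(\theta)\in\mathcal A_L$ be the image of $\varphi^{(L)}(\cdot,\theta)$. Let $V$ be the space of functions
$$v(\theta)=\sum_{k=0}^Ly_k\big(\bar\varphi(\theta)^k\big),\qquad y_k\in\mathcal A_L^* .$$
We must construct $h$ orthogonal to $V$.

The elements of $V$ are polynomials of degree at most $L^2$ in each variable. For such a polynomial on a fixed cube, Markov's inequality gives $\sup|\partial_iv|\lesssim L^4\sup|v|$, and the Legendre expansion gives $\sup|v|\lesssim L^{2d}\|v\|_2$.

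Put $N=\lceil B_1L^{l/(d-1)}\rceil$, where $B_1$ is a large constant. For large $L$ we have $N\le L$.

**Step 1: inverting the gradient.** We show that almost surely the functions $F_i(z)=\partial_{\theta_i}\varphi(z,0)$, $2\le i\le d$, have no common zero in the closed complex unit polydisc. They are Lipschitz there, because $\varphi\in\mathcal A$.

First condition on all coefficients except their $d-1$ constant terms. A common real zero puts these terms in a Lipschitz image of $[-1,1]^l$. This image is null, since $l<d-1$.

Next consider zeros with $\operatorname{Im}z_j\ne0$. Condition on all coefficients except the constant terms and the coefficients of $z_j$. The equations $F_i(z)=0$ determine these $2(d-1)$ real numbers as locally Lipschitz functions of $z\in\mathbb R^{2l}$. This image is also null.

By the Wiener–Gelfand theorem, there are absolutely summable series $b_i^0(z)$ with $\sum_{i\ge2}b_i^0F_i=1$. Taking real parts of the coefficients, we may assume that they are real.

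Choose $0<\rho<r/2$, independently of $L$, such that $\|\sum_{i\ge2}b_i^0\partial_i\bar\varphi(\theta)-1\|\le1/2$ on the complex polydisc of radius $2\rho$. Dividing the $b_i^0$ by this sum gives functions $b_i(\theta)$ that are holomorphic on that polydisc, are bounded uniformly in $L$, and satisfy
$$\sum_{i\ge2}b_i(\theta)\,\partial_i\bar\varphi(\theta)=1.\tag{A.7}$$
Put $Q=[-\rho,\rho]^d$. Constants in Steps 3 and 4 may depend on $\rho$ and on these bounds.

**Step 2: a bound on Taylor coefficients.** Put $\eta=L^{-12N}$. We claim that almost surely, for all large $L$, the following holds. Let $\theta^*\in\Theta$ and $Y_1,\dots,Y_N\in\mathcal A_L^*$, with $\|Y_1\|=1$ and $\|Y_j\|\le L^{5N}$ for all $j$. Then the polynomial
$$t\mapsto\sum_{j=1}^NY_j\big((\bar\varphi(\theta^*+t)-\bar\varphi(\theta^*))^j\big)\tag{A.8}$$
has a coefficient $c_\alpha$ with $1\le|\alpha|_1\le N$ and $|c_\alpha|\ge\eta$.

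Fix $(\theta^*,Y)$ and choose $m$ with $Y_1(z^m)=\pm1$. Condition on everything except the $J_1\ge N^d/d!$ coefficients $a_{m,\alpha}$ with $1\le|\alpha|_1\le N$. Let $p_\alpha$ be the coefficient of $z^mt^\alpha$ in $\bar\varphi(\theta^*+t)$.

The map $(a_{m,\alpha})\mapsto(p_\alpha)$ is affine and triangular with unit diagonal. Also, $c_\alpha=\pm p_\alpha$ plus a function of the $p_{\alpha'}$ with $|\alpha'|_1<|\alpha|_1$. Both maps preserve volume. Hence, for large $L$,
$$\Pr\big(\max_\alpha|c_\alpha|\le2\eta\big)\le(2\eta/w_*)^{J_1}\le\eta^{J_1/2}.$$

The parameter $(\theta^*,Y)$ has dimension $D_0=d+N(L+1)^l$. By Cauchy's inequalities, the $c_\alpha$ are Lipschitz in it, in the maximum norm, with constant $B^NL^{5N}\le L^{6N}$. A net of mesh $\eta L^{-6N}$ has at most $(3L^{11N}/\eta)^{D_0}\le\eta^{-2D_0}$ points.

For large $B_1$ we have $J_1\ge6D_0$. The claim then fails with probability at most $\eta$, and the Borel–Cantelli lemma applies.

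**Step 3: an estimate on $V$.** For $v\in V$, define $Y_j(\theta)\in\mathcal A_L^*$ by
$$Y_j(\theta)(x)=\sum_{k\ge j}\binom kj\,y_k\big(\bar\varphi(\theta)^{k-j}x\big).$$
These are polynomials in $\theta$ of degree at most $L^2$ in each variable. They satisfy
$$v(\theta+t)=\sum_{j\ge0}Y_j(\theta)\big((\bar\varphi(\theta+t)-\bar\varphi(\theta))^j\big),\qquad(\partial_iY_j)(x)=(j+1)\,Y_{j+1}(x\,\partial_i\bar\varphi).\tag{A.9}$$

By (A.7), $(j+1)Y_{j+1}(x)=\sum_{i\ge2}(\partial_iY_j)(xb_i)$ on $Q$. Markov's inequality gives $\sup_Q\|Y_{j+1}\|\le L^5\sup_Q\|Y_j\|$ for large $L$.

Suppose that $Y_1$ is not identically zero on $Q$. Let $\theta^*$ maximize $\|Y_1\|$ over $Q$, and apply Step 2 to $Y_j(\theta^*)/\|Y_1(\theta^*)\|$. By (A.9), the coefficients in (A.8) are the Taylor coefficients of $v$ at $\theta^*$, divided by $\|Y_1(\theta^*)\|$. Therefore
$$\sup_Q\|Y_1\|\le L^{12N}\max_{|\alpha|_1\le N}|\partial^\alpha v(\theta^*)|\le L^{17N}\|v\|_2.\tag{A.10}$$
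The bound is trivial if $Y_1$ vanishes on $Q$.

**Step 4: an oscillation nearly orthogonal to $V$.** Put $\nu=\lceil18N\log L\rceil$. Take $\chi\in C_c^\infty(Q)$ equal to one on $Q/2$, with $|\partial^\alpha\chi|\le(B\nu)^{|\alpha|_1}$ for $|\alpha|_1\le\nu$ (Hörmander, 1990, Theorem 1.4.2).

Put $X_1=1$ and $X_i=-b_i\,\partial_1\bar\varphi$ for $i\ge2$. By (A.7), $\sum_iX_i\,\partial_i\bar\varphi=0$. For a smooth $\mathcal A_L$-valued function $x$ supported in $Q$, define
$$\mathcal I(x)=\int e^{\mathrm i\omega\theta_1}Y_1(\theta)(x(\theta))\,d\theta,\qquad\mathcal Lx=\sum_i\partial_i(X_ix).$$

Integrate $\sum_i\partial_i[e^{\mathrm i\omega\theta_1}Y_1(X_ix)]$ over $Q$. The result is zero. By (A.9), the terms in which $Y_1$ is differentiated sum to zero. Hence $\mathcal I(x)=(\mathrm i/\omega)\,\mathcal I(\mathcal Lx)$.

We next show that $\|\mathcal L^\nu(\chi\,\partial_1\bar\varphi)\|\le(B\nu)^\nu$, as in Hörmander (1990, Lemma 8.6.3). There are $d^\nu$ terms. In each, Leibniz's rule distributes $\nu$ derivatives over $\chi$ and $\nu+1$ holomorphic factors. There are at most $4^{\nu+1}$ patterns of counts $(k_j)$, and each occurs at most $\nu!/\prod k_j!$ times. A holomorphic factor contributes at most $B^{k_j+1}k_j!$, and $\chi$ contributes at most $(B\nu)^{k_0}\le B^{k_0}e^\nu k_0!$. Multiplying these bounds proves the estimate.

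Take $\omega$ to be a large fixed multiple of $\nu$, and apply the identity for $\mathcal I$ $\nu$ times. This gives
$$|\mathcal I(\chi\,\partial_1\bar\varphi)|\lesssim e^{-\nu}\sup_Q\|Y_1\| .$$

Now put $g=\omega^{-1}\partial_1(\chi\sin\omega\theta_1)$. Then $\|g\|_2\asymp1$ and $\|g\|_{C^j}\lesssim\nu^j$. Since $\partial_1v=Y_1(\partial_1\bar\varphi)$, integration by parts and (A.10) give
$$\Big|\int gv\Big|=\omega^{-1}\big|\operatorname{Im}\mathcal I(\chi\,\partial_1\bar\varphi)\big|\lesssim L^{-N}\|v\|_2\qquad(v\in V).$$

The orthogonal projection of $g$ onto $V$ therefore has $L^2$ norm $\lesssim L^{-N}$. By the polynomial inequalities above, it tends to zero in every $C^j$. Let $h$ be $g$ minus this projection. ∎

### A.8 Proof of Theorem 3

**(i)** Take $N=\lfloor\delta(\log n)^\gamma/\log\log n\rfloor$ and $K=\lfloor\delta N\rfloor$, with $0<\delta<1$ small. Then $N\log N\le\delta\log n$, and the $L$ of Proposition 2 satisfies $L\lesssim\delta^{1/l}\log n$.

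Let $H$ be the difference of the $\theta$-marginals of $\hat P$ and $P_0$, with moment sequence $\mu$. Choose $0<t\le r$ such that $|\mathbb Ee^{\mathrm i\lambda\varepsilon}|\ge1/2$ for $|\lambda|\le t$.

As a power series in $(\lambda,z)$, the function $\int e^{\mathrm i\lambda\varphi}dH$ has norm at most $2e$. Its $L^2$ norm on $[-t,t]^{l+1}$ is $\lesssim\Delta$. Lemma A.1 gives
$$|\langle[z^m]\varphi^k,\mu\rangle|\lesssim k!\,B^{k+|m|}\Delta^{1/2}.$$

The coordinates of $\mu$ outside $I_N$ contribute at most $2r^N$ to the left side. Proposition 2, (A.1) and Lemma 1 now yield
$$\mathbb E\|\Pi_KH\|_2^2\lesssim B^Kr^{-N}\Big(((dN+1)!)^2B^{N+L}n^{-1/4}+r^{2N}\Big).$$

For small $\delta$, not depending on $s$ or $R$, this is at most $n^{-1/8}+r^{N/2}$. The squared bias is $\lesssim K^{-2s}$, which proves (i).

**(ii)** Choose $L\asymp\log n$ with $nr^L\to0$. If $l\ge d-1$, take $\nu=L$ and $h=g_\nu$ from Lemma A.2. Otherwise take $\nu$ and $h$ from Proposition 3.

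In both cases $\int h=0$, $\|h\|_2\asymp1$, $\|h\|_\infty\lesssim1$ and $\|h\|_{H^s}\lesssim\nu^s$. Also $\nu\lesssim(\log n)^\gamma\log\log n$, and
$$\Big|\int h(\theta)\,\varphi^{(L)}(z,\theta)^k\,d\theta\Big|\lesssim r^L\qquad(z\in\mathcal Z,\ 0\le k\le L).$$
In the first case this follows from the moment bound in Lemma A.2. In the second, the integral is a series in $z$ of bounded norm whose coefficients vanish on $I_L$.

The Gaussian density satisfies $\|f_\varepsilon^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. We also have $|\varphi-\varphi^{(L)}|\le r^L$ on $\mathcal Z\times\Theta$. Replacing $\varphi$ by $\varphi^{(L)}$ and expanding $f_\varepsilon$ in its Taylor series gives
$$\int\Big|\int f_\varepsilon(c-\varphi(z,\theta))\,h(\theta)\,d\theta\Big|\,dc\ \lesssim\ r^L+r^L\sum_{k\le L}\frac{\sigma^{-k}}{\sqrt{k!}}+\sum_{k>L}\frac{\sigma^{-k}}{\sqrt{k!}}\ \lesssim\ r^L .$$

For a small constant $\delta>0$, the uniform density plus or minus $\delta\nu^{-s}h$ belongs to $\mathcal F_\theta(s,R)$. The two-point method gives $\mathcal R_n\gtrsim\nu^{-2s}$. ∎

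## References

Alberti, G.S., Poletti, D., Sanna, S. and Santacesaria, M. (2026). "Analytic inverse problems with finitely many random measurements", arXiv:2608.14324.

Andrews, D.W.K. (2017). "Examples of $L^2$-complete and boundedly-complete distributions", *Journal of Econometrics*, **199**, 213–220.

Beran, R., Feuerverger, A. and Hall, P. (1996). "On nonparametric estimation of intercept and slope distributions in random coefficient regression", *Annals of Statistics*, **24**, 2569–2592.

Beran, R. and Millar, P.W. (1994). "Minimum distance estimation in random coefficient regression models", *Annals of Statistics*, **22**, 1976–1992.

Canuto, C. and Quarteroni, A. (1982). "Approximation results for orthogonal polynomials in Sobolev spaces", *Mathematics of Computation*, **38**, 67–86.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W.K. (2014). "Local identification of nonparametric and semiparametric models", *Econometrica*, **82**, 785–809.

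Cholaquidis, A. (2026). "Sharp stability for restricted Cramér–Wold projections", arXiv:2612.32456.

Cuesta-Albertos, J.A., Fraiman, R. and Ransford, T. (2007). "A sharp form of the Cramér–Wold theorem", *Journal of Theoretical Probability*, **20**, 201–209.

Gaillac, C. and Gautier, E. (2021). "Nonparametric classes for identification in random coefficients models when regressors have limited variation", arXiv:2105.11720.

Gaillac, C. and Gautier, E. (2022). "Adaptive estimation in the linear random coefficients model when regressors have limited variation", *Bernoulli*, **28**, 504–524.

Hoderlein, S., Klemelä, J. and Mammen, E. (2010). "Analyzing the random coefficient model nonparametrically", *Econometric Theory*, **26**, 804–837.

Hoderlein, S., Nesheim, L. and Simoni, A. (2012, 2017). "Semiparametric estimation of random coefficients in structural economic models", cemmap working paper CWP09/12; *Econometric Theory*, **33**, 1265–1305.

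Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Hunt, B.R., Sauer, T. and Yorke, J.A. (1992). "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces", *Bulletin of the American Mathematical Society*, **27**, 217–238.

Koch, H., Rüland, A. and Salo, M. (2021). "On instability mechanisms for inverse problems", *Ars Inveniendi Analytica*; arXiv:2012.01855.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). "Partial differential equation barriers to identifiability in infinite mixture models", arXiv:2608.08597.

Lewbel, A. and Pendakur, K. (2017). "Unobserved preference heterogeneity in demand using generalized random coefficients", *Journal of Political Economy*, **125**, 1100–1148.

Maiorov, V.E. (1999). "On best approximation by ridge functions", *Journal of Approximation Theory*, **99**, 68–94.

Mandache, N. (2001). "Exponential instability in an inverse problem for the Schrödinger equation", *Inverse Problems*, **17**, 1435–1444.

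Rudelson, M. and Vershynin, R. (2008). "The Littlewood–Offord problem and invertibility of random matrices", *Advances in Mathematics*, **218**, 600–633.

Trefethen, L.N. and Bau, D. (1997). *Numerical Linear Algebra*. SIAM.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
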